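# A critical margin for continual learning in the fruit fly circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlyModel learns classes one after another by combining a sparse random code with a perceptron that has no error signal. The classic perceptron learns any two classes that a hyperplane separates with a margin, in any dimension. We determine how much of this guarantee the FlyModel keeps. Suppose each input activates about $m^\theta$ of the $m$ Kenyon cells, which have Gaussian input weights. Then there is a sharp critical margin, equal to $\sqrt{\theta(1-2\theta)/(2-3\theta)}$ for $\theta\le 1/3$ and to exactly $1/3$ for larger $\theta$. Above it, the FlyModel learns every problem in one pass, with an error bound that depends on neither the dimension nor the shapes of the classes. Below it, one new class can erase an old class, no matter how much training data is given. We also prove that when synapses grow logarithmically rather than linearly with use, the same circuit learns at every positive margin.

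## Introduction

A network that learns classes in sequence tends to lose the early ones, a failure known as catastrophic forgetting [1]. Shen, Dasgupta and Navlakha [2] proposed a remedy based on fruit fly olfaction. Their FlyModel gives each input a sparse random code and strengthens only the synapses from the active cells to the correct output. It differs from the perceptron in two ways: it never weakens a synapse, and it never checks whether its prediction was right.

These two changes reduce forgetting, but they also remove the mechanism behind the perceptron convergence theorem. That theorem asks only that two classes of unit vectors be separated with a margin $\gamma$, and it bounds the number of mistakes by $1/\gamma^2$ in every dimension [3]. Is a margin also enough for the fly?

Existing analyses of this circuit fall into three groups: 1) bounds for stored patterns, where the code must become sparser as the number of prototypes [2] or training examples [4] grows; 2) approximation and consistency theorems, which need a number of cells exponential in the dimension of the data [5–7]; and 3) average-case calculations for random clusters [8]. None of these gives a guarantee from a margin alone, or says when such a guarantee is impossible.

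Here, we show that a margin is enough if it exceeds a critical value, and we compute this value exactly as a function of the number of active cells. The guarantee involves neither the dimension nor the number of prototypes, and the size of the circuit does not grow with the training set. We then show that the critical margin drops to zero under a different synaptic growth law, still without an error signal.

## Results

### The FlyModel

Inputs are unit vectors in $\mathbb R^d$. As in the theoretical part of [2], we use binary codes and weights proportional to class means. Of the two random matrices considered there, we use the Gaussian one.

**Sparse coding.** There are $m$ Kenyon cells. Their input weights $g_1,\dots,g_m$, the rows of a matrix $\Theta$, are independent $N(0,I_d)$ vectors. An input $x$ activates the set $A(x)$ of the $l$ cells with the largest values of $g_i\cdot x$.

**Associative learning.** There are $k$ classes, with distributions $\pi_1,\dots,\pi_k$. The circuit sees $n$ independent examples of each class, once each and in any order. Let $N_{ij}$ be the number of class-$j$ examples that activate cell $i$. The weight from cell $i$ to output $j$ is $w_{ij}=\beta N_{ij}$. There is no decay, and the learning rate $\beta$ is small enough that no weight saturates. The prediction for $x$ is therefore the class with the largest score
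$$S_j(x)=\sum_{i\in A(x)}N_{ij}.$$
This is a kernel mean classifier [9] whose kernel, $|A(x)\cap A(z)|$, is random.

### Problem setup

**Definition 1.** The classes have *margin* $\gamma>0$ if, for each pair $j\ne j'$, there is a unit vector $u$ with $u\cdot x\ge\gamma$ on the support of $\pi_j$ and $u\cdot z\le-\gamma$ on the support of $\pi_{j'}$.

This is the perceptron's assumption. Unlike the separation condition of [2], it does not assume that class means already give a good classifier.

Let $\mathrm{err}_j$ be the probability that, on a fresh input from $\pi_j$, some other class scores at least as high as class $j$. The probability is over $\Theta$, the training set and the test input. Classes learned after $j$ only add competitors, so $\mathrm{err}_j$ also bounds the expected accuracy that class $j$ loses during later training.

We study large circuits, in which $m\to\infty$ and $l=l(m)$ satisfies
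$$\rho:=\frac lm\to0,\qquad \frac{\ln l}{\ln m}\to\theta\in(0,1].$$
The case $\theta=1$ allows the active fraction $\rho$ to shrink arbitrarily slowly. **All asymptotic statements below are uniform in $d$, $k$, $n$ and the class distributions.**

### The FlyModel has a sharp critical margin

Define
$$
\gamma_c(\theta)=\begin{cases}\sqrt{\dfrac{\theta(1-2\theta)}{2-3\theta}}&\text{if }0<\theta\le1/3,\\[2ex] 1/3&\text{if }1/3\le\theta\le1.\end{cases}
$$

**Theorem 2.** *Fix $\gamma\in(0,1)$ with $\gamma\neq\gamma_c(\theta)$. There is a constant $c=c(\gamma,\theta)>0$ such that the following holds for all large $m$.*

*(a) If $\gamma>\gamma_c(\theta)$, then for every problem with margin $\gamma$ and every class $j$,*
$$\mathrm{err}_j\le (k-1)\Big(\rho^{c}+\frac{4}{n\rho}\Big).$$

*(b) If $\gamma<\gamma_c(\theta)$, there is a two-class problem with margin $\gamma$, in dimension $O(\ln(1/\rho))$, with the following property. For every $n$, a test input from class 1 is assigned to class 2 with probability at least $1-\rho^c$.*

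*Proof.* See the Supplement. The next two sections give the main ideas. ∎

Appending zero coordinates does not change the distribution of the codes. Thus, part (b) also holds in all higher dimensions, including at the fly's ratio $m\approx 40d$. The fly's parameters ($m=2000$, $l=100$) give $\ln l/\ln m\approx0.61$, which lies on the flat part of the curve.

### Below the critical margin, a compact class can erase a diffuse class

How can a class be forgotten if its synapses never change? Let class 1 be a cloud of unit vectors with mean $\bar x$, spread over many directions. Let class 2 be a single vector $z$ orthogonal to that spread. Two members of class 1 have dot product close to $\|\bar x\|^2$, whereas each has dot product $s=\bar x\cdot z$ with $z$. If $s>\|\bar x\|^2$, members of class 1 resemble $z$ more than they resemble each other. This effect is known for nearest neighbor classifiers in high dimensions [10].

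The margin limits the effect. Since $u\cdot(\bar x-z/2)\ge 3\gamma/2$,
$$\|\bar x\|^2-\bar x\cdot z=\Big\|\bar x-\frac z2\Big\|^2-\frac14\ \ge\ \frac{9\gamma^2-1}{4}.$$
This is the source of the value $1/3$. Sparsity imposes a second limit: inputs with dot product below $1-2\theta$ typically share no active cell. The example can satisfy both $s>\|\bar x\|^2$ and $s>1-2\theta$ exactly when $\gamma<\gamma_c(\theta)$.

### Above the critical margin, every source of interference is outweighed

The harder half of Theorem 2 says that no pair of classes, however irregular, is worse than this example. Comparing expected scores would not find the threshold for $\theta<1/3$, because the expectations can be dominated by cells too rare to appear in $\Theta$.

Instead, we fix a test input and sort the cells that vote for a wrong class into a small number of types. For each type, we shift and enlarge the corresponding set of weight vectors, using Gaussian isoperimetry to control its measure. An averaging argument shows that many cells in the new set carry substantial weight for the *correct* class. Whether they outvote the original type depends on an inequality in three dimensions (Supplement, Lemma 5), and this inequality holds whenever $\gamma>\gamma_c$.

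### Logarithmic synapses remove the critical margin

Is the critical margin an unavoidable cost of learning without an error signal? Keep the code and the frozen synapses as they are. Start all weights at zero, and update each synapse from an active cell to the target output by
$$w\leftarrow w+\ln(1+e^{-w}).$$
Strong synapses now grow more slowly than weak ones, and after training $w_{ij}=\ln(1+N_{ij})$. The score of class $j$ is $\sum_{i\in A(x)}w_{ij}$.

This rule is multinomial naive Bayes with add-one smoothing, and Hebbian rules that learn log-probabilities are well known [11, 12]. What we add is a guarantee that needs no independence assumption.

**Theorem 3.** *Fix any $\gamma\in(0,1)$. With logarithmic synapses, for every problem with margin $\gamma$ and every class $j$,*
$$\mathrm{err}_j\le(k-1)\,\rho^{-o(1)}\Big(\rho^{4\gamma^2/(1-\gamma^2)}+\frac1{n\rho}\Big).$$

*Proof.* See the Supplement. ∎

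## Discussion

We found the range of margins over which the FlyModel has a dimension-free guarantee like the perceptron's. Freezing protects the weights of an old class, but it protects the predictions for that class in the worst case only above $\gamma_c$. Sparser codes do not lower this threshold until fewer than about $m^{1/3}$ cells are active. For a small margin $\gamma$, the exponent $\theta$ must fall to about $2\gamma^2$.

Logarithmic synapses avoid this restriction on $\theta$. They do not make small margins cheap, since the bound of Theorem 3 requires $m/l$ to be exponential in $1/\gamma^2$. Some exponential cost is to be expected: non-adaptive statistical query algorithms need resources exponential in a power of $1/\gamma$ to learn large-margin separators [13].

Our results have three limitations. First, they are asymptotic. We did not optimize $c$, and the bounds make no numerical prediction for 2000 cells. Second, we do not treat $\gamma=\gamma_c$, or weights that reach a hard cap. Third, the guarantees do not extend to the sparse binary matrix of [2] without assumptions on the data. For that matrix, with small $\rho$ and ties broken by index, all inputs that are positive on the same two coordinates and zero elsewhere receive the same code. Two such inputs can have margin arbitrarily close to $1/\sqrt2$. Whether the curve $\gamma_c$ reappears for inputs spread over many coordinates remains open.

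## Methods

**Notation.** Put $t=\sqrt{2\ln(1/\rho)}$ and $R^2=\ln m/\ln(1/\rho)$. Then $\rho=e^{-t^2/2}$, $m=\rho^{-R^2}$ and $e^{O(t)}=\rho^{o(1)}$. Also $R^2\to1/(1-\theta)\in(1,\infty]$, and for large $m$,
$$l\ge m^{\theta/2}\ge\rho^{-\theta/2},\qquad R^2-1\ge\theta/2.$$
We assume throughout that $m$ is large. Constants in $O(\cdot)$ depend only on $\gamma$ and $\theta$. We write $X_+=\max(X,0)$.

**Parameters.** Let
$$s_\theta=\max\{1-2\theta,\tfrac13\},\qquad \mu=\frac1{1+s_\theta},\qquad \omega=4(1-\mu)\in[1,2).$$
Substitution gives
$$\gamma_c^2=\frac{s_\theta(1-s_\theta)}{1+3s_\theta}=\frac{\omega(2-\omega)}{4\mu(2+\omega)}.\tag{1}$$
If $\theta\ge1/3$, then $\omega=1$. If $\theta<1/3$, then $R^2\to2\mu$.

**Standard tools.** Let $\mathcal G$ denote standard Gaussian measure in any dimension, and let $\Phi$ be the normal distribution function.

- For $r\ge0$, we have $e^{-(r+1)^2/2}/\sqrt{2\pi}\le\Phi(-r)\le\frac12e^{-r^2/2}$.
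- In the plane, a unit square within distance $O(1)$ of a point $h$ with $\|h\|=O(t)$ has measure $e^{-\|h\|^2/2+O(t)}$.
- (Chernoff.) A binomial variable with mean at least $M$ is at most $M/2$ with probability at most $e^{-M/8}$. One with mean at most $M$ is at least $2M$ with probability at most $e^{-M/3}$.
- (Gaussian isoperimetry [14].) If a closed set has measure at least $\Phi(-r)$, then its closed $\delta$-neighborhood has measure at least $\Phi(-r+\delta)$.

**From winner-take-all to thresholds.** Call $x$ *regular* for $\Theta$ if
$$\{i:g_i\cdot x\ge t\}\subseteq A(x)\subseteq\{i:g_i\cdot x\ge t-1\}.$$

**Lemma 4.** *A fixed unit vector is irregular with probability at most $2e^{-l/6}\le m^{-10}$.*

*Proof.* The size of the left set is binomial with mean $m\Phi(-t)\le l/2$. The size of the right set is binomial with mean at least $m\,e^{-(t-1/2)^2/2}/(2\sqrt{2\pi})\ge2l$. By Chernoff's bounds, except with probability $2e^{-l/6}$, the first size is at most $l$ and the second is at least $l$. ∎

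## Supplement

### Proof of Theorem 2(b)

By (1) and continuity, we can fix $s\in(s_\theta,1)$ with $\gamma^2<s(1-s)/(1+3s)$. Take orthonormal vectors $u,e$ and set
$$z=-\gamma u+\sqrt{1-\gamma^2}\,e,\qquad \bar x=\gamma u+\frac{s+\gamma^2}{\sqrt{1-\gamma^2}}\,e.$$
Then $\bar x\cdot z=s$, and our choice of $s$ gives
$$G:=\|\bar x\|^2=\frac{s^2+2s\gamma^2+\gamma^2}{1-\gamma^2}<s.$$
Fix $s'\in(G,s)$ and let $d_0=\lceil t^2/(s'-G)^2\rceil$.

Class 2 is the point $z$. Class 1 is the distribution of $x=\bar x+\sqrt{1-G}\,\xi$, where $\xi$ is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ in coordinates orthogonal to $u$ and $e$. These are unit vectors in dimension $d_0+2=O(\ln(1/\rho))$, and $u$ separates the classes with margin $\gamma$.

**The correct score is small.** Let $x,\tilde x$ be independent members of class 1. By Hoeffding's inequality, $x\cdot\tilde x>s'$ with probability at most $e^{-d_0(s'-G)^2/2}\le\rho$. Otherwise $\|x+\tilde x\|^2\le2(1+s')$. If both inputs are regular, every shared cell has $g_i\cdot(x+\tilde x)\ge2(t-1)$. Hence
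$$\mathbb E\,S_1(x)/n\le l\rho+2lm^{-10}+m\,e^{-(t-1)^2/(1+s')}\le m\rho^{2/(1+s')-o(1)}.$$

**The wrong score is large.** We always have $x\cdot z=s$. In the plane of $x$ and $z$, the wedge $\{g:g\cdot x\ge t,\ g\cdot z\ge t\}$ has apex $t(x+z)/(1+s)$, whose squared norm is $2t^2/(1+s)$. The wedge contains a unit square within $O(1)$ of its apex. So the expected number of rows projecting into it is at least $m\rho^{2/(1+s)+o(1)}$.

Since $s>1-2\theta$, we have $\lim R^2>2/(1+s)$, and this expectation is at least a fixed positive power of $1/\rho$. By Chernoff's bound and Lemma 4, with probability at least $1-\rho$,
$$S_2(x)/n=|A(x)\cap A(z)|\ge m\rho^{2/(1+s)+o(1)}.$$
Markov's inequality now gives
$$\Pr[S_1(x)\ge S_2(x)]\le\rho+\rho^{2/(1+s')-2/(1+s)-o(1)}.$$
The last exponent has a positive limit because $s'<s$. ∎

### An inequality in three dimensions

In this section and the next two, $\gamma_c<\gamma<1$ and $\Delta=(\gamma^2-\gamma_c^2)/8$. For $y=(y_1,y_2,y_3)$, write $y'=(y_2,y_3)$.

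**Lemma 5.** *Let $a,b\in[\gamma,1]$, $\tau>0$ and $x=(a,\sqrt{1-a^2},0)$. Suppose $h\in\mathbb R^3$ and $Z\ge0$ satisfy*
$$h_3\ge0,\qquad h\cdot x\ge\tau,\qquad Z\sqrt{1-b^2}-bh_1\ge\tau,\qquad(\omega-1)(\|h\|^2-2\mu\tau^2)\le\Delta\tau^2.$$
*Define*
$$J(y)=y_1^2+2\|y'\|^2-(Z-\|y'-h'\|)_+^2.$$
*Then there is a point $y$ with*
$$y\cdot x\ge\tau,\qquad\|y\|\le\|h\|,\qquad0\le y_3\le h_3,\qquad J(y)\le\|h\|^2-\Delta\tau^2.$$

*Proof.* By scaling, assume $\tau=1$. Put $\lambda=\omega\mu\ge3/4$ and $\Lambda=\lambda\sqrt{1-b^2}$. Since $X_+^2\ge2\Lambda X-\Lambda^2$ for all real $X$,
$$J(y)\le K(y):=y_1^2+2\|y'\|^2+2\Lambda\|y'-h'\|+\Lambda^2-2\Lambda Z.$$
The function $K$ is convex and coercive. Let $y$ minimize it on the half-space $y\cdot x\ge1$. The optimality conditions give a number $\eta\ge0$ and a vector $\zeta\in\mathbb R^2$ with $\|\zeta\|\le\Lambda$ such that
$$\eta(1-y\cdot x)=0,\qquad\zeta\cdot(h'-y')=\Lambda\|h'-y'\|,\qquad y_1=2\eta a,\qquad y'=\zeta/2+\eta x'.$$
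Add $4\eta(1-y\cdot x)=0$ to $K(y)$ and substitute. This gives
$$K(y)=4\eta-2\eta^2(1+a^2)-\tfrac12\|\zeta\|^2+2\zeta\cdot(h'-\eta x')+\Lambda^2-2\Lambda Z.$$

We apply three bounds:
$$
\begin{aligned}
2\zeta\cdot(h'-\eta x')-\tfrac12\|\zeta\|^2&\le\big(\tfrac1\omega-\tfrac12\big)\Lambda^2+\omega\|h'-\eta x'\|^2,\\
\|h'-\eta x'\|^2&\le\|h\|^2-2\eta+\eta^2-(h_1-\eta a)^2,\\
-2\Lambda Z-\omega(h_1-\eta a)^2&\le-2\lambda-2\lambda\eta ab+\lambda^2b^2/\omega.
\end{aligned}
$$
The first uses Young's inequality and $\omega\le2$. The second uses $h\cdot x\ge1$. The third uses $\Lambda Z\ge\lambda(1+bh_1)$ and completes the square in $h_1-\eta a$. Together they give
$$K(y)\le\omega\|h\|^2+(2-\omega)(2\eta-\eta^2)+\lambda^2\big(\tfrac1\omega+\tfrac12\big)-2\lambda-\tfrac12(2\eta a+\lambda b)^2.$$
Because $a,b\ge\gamma$ and $\lambda\ge3/4$, we have $\frac12(2\eta a+\lambda b)^2\ge\frac12\gamma_c^2(2\eta+\lambda)^2+2\Delta$. Therefore $K(y)\le\omega\|h\|^2+\psi(\eta)-2\Delta$, where
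$$\psi(\eta)=(2-\omega)(2\eta-\eta^2)-\tfrac12\gamma_c^2(2\eta+\lambda)^2+\lambda^2\big(\tfrac1\omega+\tfrac12\big)-2\lambda.$$

The function $\psi$ is concave. Using (1) and $\mu=1-\omega/4$,
$$\psi'(\mu)=2(2-\omega)(1-\mu)-2\gamma_c^2\mu(2+\omega)=0,$$
$$\frac{\psi(\mu)}\mu=(2-\omega)\Big(1+\frac\omega4\Big)-\frac{\omega(2-\omega)(2+\omega)}8+\frac{\omega(4-\omega)(2+\omega)}8-2\omega=2-2\omega.$$
So $\psi\le-2\mu(\omega-1)$ everywhere, and
$$J(y)\le\|h\|^2+(\omega-1)(\|h\|^2-2\mu)-2\Delta\le\|h\|^2-\Delta.$$

Two side conditions remain. Replace $y_3$ by the nearest point of $[0,h_3]$. This preserves $y\cdot x$ and increases neither $\|y'\|$ nor $\delta:=\|y'-h'\|$, so it does not increase $J$. If now $\|y\|\le\|h\|$, we are done. Otherwise
$$(Z-\delta)_+^2-\|y'\|^2=\|y\|^2-J(y)>\Delta,$$
and in particular $Z-\delta>\|y'\|$. Since $\|h'\|\le\|y'\|+\delta$,
$$Z^2-\|h'\|^2\ge(Z-\delta-\|y'\|)(Z+\delta+\|y'\|)\ge(Z-\delta)^2-\|y'\|^2>\Delta.$$
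Then $J(h)=\|h\|^2+\|h'\|^2-Z^2<\|h\|^2-\Delta$, so $h$ itself has all the required properties. ∎

### Comparing the two scores

Fix two class distributions $P$ and $Q$, with $u\cdot x\ge\gamma$ under $P$ and $u\cdot z\le-\gamma$ under $Q$. By appending zeros, assume $d\ge3$. Define
$$p(g)=P\{x:g\cdot x\ge t\},\qquad q(g)=Q\{z:g\cdot z\ge t-1\},$$
$$U(x)=\sum_{i:\,g_i\cdot x\ge t}p(g_i),\qquad V(x)=\sum_{i:\,g_i\cdot x\ge t-1}q(g_i).$$

**Lemma 6.** *There is an $\varepsilon=\varepsilon(\gamma,\theta)\in(0,\Delta/10]$ such that $V(x)\le\rho^\varepsilon U(x)$ with probability at least $1-\rho^{\varepsilon-o(1)}$ over $x\sim P$ and $\Theta$.*

*Proof.* We choose $\varepsilon$ in Step 3. For a unit vector $z$, let $\hat z$ be the unit vector along its component orthogonal to $u$. If $z=\pm u$, use a fixed unit vector orthogonal to $u$.

**Step 1: a way to bound $U$ from below.** Define
$$F(g)=\mathbb E_{z\sim Q}\exp\Big(\min\Big\{\frac{(g\cdot u)^2+(g\cdot\hat z)^2}2,\ t^3\Big\}\Big).$$
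For Gaussian $g$, the first entry of the minimum is exponentially distributed with mean 1. Hence $\mathbb E_gF=1+t^3$. Also $F\ge1$.

We use an averaging device familiar from consistency proofs for kernel rules [15]. Integrating over $x$ first, with $0/0=0$, gives
$$\mathbb E_{x\sim P}\,\mathbb E_g\big[\mathbf 1\{g\cdot x\ge t\}F(g)/p(g)\big]\le1+t^3.$$
So all $x$ outside a set of $P$-mass $\rho^{\varepsilon-o(1)}$ satisfy
$$\mathbb E_g\big[\mathbf 1\{g\cdot x\ge t\}F(g)/p(g)\big]\le\rho^{-\varepsilon}.\tag2$$
Fix such an $x$ in the support of $P$. The remaining probabilities are over $\Theta$.

Suppose a set $B\subseteq\{g:g\cdot x\ge t\}$ has $\mathcal G(B)\ge\alpha$, and that $F\ge f$ on $B$. By (2) and Markov's inequality, the part of $B$ where $p<\alpha f\rho^\varepsilon/2$ has measure at most $\alpha/2$. Except with probability $e^{-m\alpha/16}$, the rest of $B$ contains at least $m\alpha/4$ rows, and then
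$$U(x)\ge m\alpha^2f\rho^\varepsilon/8.\tag3$$
Take $B$ to be the whole half-space and $f=1$. Then $m\alpha\ge\rho^{-\theta/2+o(1)}$, so with probability at least $1-\rho$,
$$U(x)\ge m\rho^{2+\varepsilon+o(1)}.\tag4$$

**Step 2: types of interfering cells.** Use coordinates $g=(g\cdot u,\ g\cdot\hat x,\ g_\perp)$, where $g_\perp\in\mathbb R^{d-2}$. A *type* is a set
$$\Gamma=\{g:\ g\cdot x\ge t-1,\ \ g\cdot u\in[H,H+1),\ \ g\cdot\hat x\in[T,T+1),\ \ v<q(g)\le2v\}.$$
Here $H$ and $T$ are integers of absolute value at most $2t+1$, and $v\in[\rho^3,1/2]$ is a power of $1/2$. There are $O(t^4)=\rho^{-o(1)}$ types.

A row that contributes to $V$ but has no type satisfies $q(g)\le2\rho^3$ or $\max\{|g\cdot u|,|g\cdot\hat x|\}>2t$. The second event has measure at most $2\rho^4$. These rows, together with all types of measure below $\rho^3$, contribute at most $m\rho^{3-o(1)}$ to the expectation of $V$. By Markov's inequality and (4), their contribution is at most $\rho^{1-2\varepsilon-o(1)}U(x)$, except with probability $\rho^\varepsilon+\rho$.

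Except with probability $\rho^{\varepsilon-o(1)}$, no row falls in any type of measure below $\rho^\varepsilon/m$. It remains to treat the types with
$$\mathcal G(\Gamma)\ge\max\{\rho^3,\rho^\varepsilon/m\}.\tag5$$
By Markov's inequality, except with probability $\rho^\varepsilon$, the contribution of such a type to $V$ is at most
$$2vm\,\mathcal G(\Gamma)\rho^{-\varepsilon}.\tag6$$

**Step 3: choosing where to move a type.** Fix a type satisfying (5). Choose a compact subset with at least half its measure, and let $\Gamma_\perp$ be the projection of that subset onto the coordinates $g_\perp$. Define $r\ge0$ by $\mathcal G(\Gamma_\perp)=e^{-r^2/2}$, and put $h=(H,T,r)$. Then
$$\mathcal G(\Gamma)\le e^{-\|h\|^2/2+O(t)},\qquad\text{and hence by (5),}\qquad\|h\|^2\le\min\{3,R^2+\varepsilon\}\,t^2+O(t).\tag7$$

Put $a=u\cdot x$ and $\tau=t-3$, and identify $x$ with $(a,\sqrt{1-a^2},0)$. Since $\Gamma$ is nonempty, $h\cdot x\ge\tau$. Let $Z$ be the least nonnegative number such that $Z\sqrt{1-b^2}-bH\ge\tau$ for some $b\in[\gamma,1]$. Taking $b=\gamma$ shows that $Z=O(t)$, and the minimum is attained by compactness.

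Suppose $g\in\Gamma$, $z$ is in the support of $Q$, and $g\cdot z\ge t-1$. With $b=-u\cdot z$, we have $\sqrt{1-b^2}\,(g\cdot\hat z)-bH\ge g\cdot z\ge\tau$. By the minimality of $Z$,
$$(g\cdot\hat z)_+\ge Z.\tag8$$

The last hypothesis of Lemma 5 is trivial if $\omega=1$. Otherwise it follows from (7), because $R^2\to2\mu$ and $\varepsilon\le\Delta/10$. Let $y^0$ be the point given by the lemma, and set
$$y=(1-\sigma)y^0+\sigma\tau x$$
for a constant $\sigma\in(0,1)$. Then $y\cdot x\ge\tau$ and $0\le y_3\le r$.

Both $y$ and $y^0$ lie in the ball of radius $2t$, on which $J$ is $O(t)$-Lipschitz, and $\|y-y^0\|\le3\sigma t$. These bounds do not depend on $\varepsilon$. We can therefore fix $\sigma=\sigma(\gamma,\theta)$ so small that
$$J(y)\le\|h\|^2-\Delta t^2/2.\tag9$$
Now set $\varepsilon=\min\{\Delta/10,\ \sigma\theta/6\}$. By convexity, (7) and $R^2-1\ge\theta/2$,
$$\|y\|^2\le(1-\sigma)\|h\|^2+\sigma t^2\le(R^2-2\varepsilon)t^2+O(t).\tag{10}$$

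**Step 4: the moved set outvotes the type.** Let
$$B=\{g:\ g\cdot u\in[y_1+3,y_1+4],\ \ g\cdot\hat x\in[y_2+3,y_2+4],\ \ \mathrm{dist}(g_\perp,\Gamma_\perp)\le r-y_3\}.$$
On $B$, we have $g\cdot x\ge y\cdot x+3\ge t$. Since $\mathcal G(\Gamma_\perp)\ge\Phi(-r)$, isoperimetry shows that the condition on $g_\perp$ has probability at least $\Phi(-y_3)$. Hence
$$\mathcal G(B)\ge\alpha:=e^{-\|y\|^2/2-O(t)}.$$
By (10), $m\alpha\ge\rho^{-2\varepsilon+o(1)}$.

For each $g\in B$, there is a $g^\circ\in\Gamma$ such that the components of $g$ and $g^\circ$ orthogonal to $u$ are within distance $\|y'-h'\|+4$. The inputs $z$ with $g^\circ\cdot z\ge t-1$ have $Q$-mass greater than $v$. By (8), each of them satisfies $(g\cdot\hat z)_+\ge Z-\|y'-h'\|-4$. Thus, on $B$,
$$F(g)\ge f:=v\exp\Big(\frac{y_1^2+(Z-\|y'-h'\|)_+^2}2-O(t)\Big).$$
This exponent is $O(t^2)$, so the cutoff at $t^3$ does not affect the bound.

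Apply (3), followed by (9) and (7). With probability at least $1-\rho$,
$$U(x)\ge mv\rho^\varepsilon e^{-J(y)/2-O(t)}\ge mv\,\mathcal G(\Gamma)\,\rho^{\varepsilon-\Delta/2+o(1)}.$$
Comparing with (6), the type contributes at most $\rho^{\Delta/2-2\varepsilon-o(1)}U(x)\le\rho^{3\varepsilon-o(1)}U(x)$ to $V$.

Sum the contributions and the failure probabilities over the $\rho^{-o(1)}$ types, and include the rows set aside in Step 2. This proves the lemma. ∎

### Proof of Theorem 2(a)

By a union bound, it suffices to compare $P=\pi_j$ with one competitor $Q=\pi_{j'}$. Given $\Theta$, let $p_i$ and $q_i$ be the probabilities that an input from $P$ or $Q$, respectively, activates cell $i$. Put
$$\bar S_P(x)=\sum_{i\in A(x)}p_i,\qquad\bar S_Q(x)=\sum_{i\in A(x)}q_i.$$
By the inequality between arithmetic and harmonic means,
$$\mathbb E_{x\sim P}\frac1{\bar S_P(x)}\le\frac1{l^2}\,\mathbb E_{x\sim P}\sum_{i\in A(x)}\frac1{p_i}\le\frac m{l^2}.\tag{11}$$
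In particular, $\bar S_P(x)\ge m^{-2}$ except with probability $1/m\le\rho$.

By Lemma 4 and Markov's inequality, except with probability $3m^{-5}$, the test input is regular and the irregular inputs have mass at most $m^{-5}$ under both $P$ and $Q$. In that case $\bar S_P\ge U-m^{-4}$ and $\bar S_Q\le V+m^{-4}$. Lemma 6 then gives
$$\bar S_Q(x)\le2\rho^\varepsilon\bar S_P(x)\tag{12}$$
with probability at least $1-\rho^{\varepsilon-o(1)}$.

Now condition on $\Theta$ and $x$. The scores $S_j$ and $S_{j'}$ are sums of $n$ independent terms in $[0,l]$, and have means $n\bar S_P$ and $n\bar S_Q$. When (12) holds, Markov's inequality gives
$$\Pr[S_{j'}\ge n\bar S_P/2]\le4\rho^\varepsilon.$$
The variance of $S_j$ is at most $nl\bar S_P$, so Chebyshev's inequality gives
$$\Pr[S_j\le n\bar S_P/2]\le\frac{4l}{n\bar S_P}.$$
By (11), the expectation of the last bound is at most $4/(n\rho)$. Adding the failure probabilities proves the claim with $c=\varepsilon/2$. ∎

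### Proof of Theorem 3

Again it suffices to compare two classes $P$ and $Q$ separated by $u$. Let $x_0\sim P$ be the test input, and let $x_1,\dots,x_n$ be the training examples from $P$. Let $M_i$ count how many of $x_0,\dots,x_n$ activate cell $i$. Let $N_i$ count the training examples from $Q$ that activate it.

For $i\in A(x_0)$, the weight to the correct output is exactly $\ln M_i$. So an error means that
$$\prod_{i\in A(x_0)}\frac{1+N_i}{M_i}\ge1.\tag{13}$$
Define
$$\nu=\frac{2\gamma(t-1)}{1-\gamma^2},\qquad D_i=\big(\gamma(t-1)-g_i\cdot u\big)_+,\qquad W=\frac1l\sum_{i\in A(x_0)}\frac{(1+N_i)e^{-\nu D_i}}{M_i}.$$

We use the following decomposition twice. For a fixed unit vector $x$,
$$g_i\cdot u=(u\cdot x)(g_i\cdot x)+\sqrt{1-(u\cdot x)^2}\,\chi_i,$$
where the $\chi_i$ are independent standard normals, independent of $\Theta x$. Both $A(x)$ and the regularity of $x$ are determined by $\Theta x$.

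**An error makes $W$ large.** If $x_0$ is regular, then $D_i\le|\chi_i|$ for all $i\in A(x_0)$. Since $\mathbb Ee^{|\chi_i|}\le2e^{1/2}$, the average of these $l$ values exceeds 2 with probability at most $(2e^{-3/2})^l\le2^{-l}$. When the average is at most 2, (13) and the inequality between arithmetic and geometric means give $W\ge e^{-2\nu}$. Hence
$$\Pr[\text{error}]\le e^{2\nu}\,\mathbb EW+2^{-l}+2e^{-l/6}.\tag{14}$$

**The mean of $W$ is small.** The inputs $x_0,\dots,x_n$ are exchangeable, and cell $i$ is active for exactly $M_i$ of them. Averaging over which one is the test input gives
$$\mathbb EW\le\frac{\mathbb E\sum_{i=1}^m(1+N_i)e^{-\nu D_i}}{(n+1)l}\le\frac1{n\rho}+\mathbb E_{\Theta,\,z\sim Q}\ \frac1l\sum_{i\in A(z)}e^{-\nu D_i}.$$
If $z$ is regular and $i\in A(z)$, the decomposition applied to $z$ gives
$$D_i\ge2\gamma(t-1)-\sqrt{1-(u\cdot z)^2}\,\chi_i.$$
The conditional mean of $e^{-\nu D_i}$ is therefore at most
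$$\exp\Big(-2\nu\gamma(t-1)+\frac{\nu^2(1-\gamma^2)}2\Big)=\exp\Big(-\frac{2\gamma^2(t-1)^2}{1-\gamma^2}\Big)=\rho^{4\gamma^2/(1-\gamma^2)-o(1)}.$$
Irregular $z$ add at most $2e^{-l/6}$ to $\mathbb EW$.

Finally, $e^{2\nu}=\rho^{-o(1)}$, and $e^{-l/6}$ is eventually smaller than every fixed power of $\rho$. Substituting into (14) and summing over the $k-1$ competitors proves the theorem. ∎
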